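# Error bounds and near-optimal mesh adaptivity in optimal control of the obstacle problem with point-tracking of the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the obstacle problem with zero obstacle, box constraints and point-tracking is discretized by linear finite elements. For the Laplacian on a plane polygon and square integrable data, the error in the optimal value is bounded on every shape-regular mesh by a generic constant times a computable quantity. Neither strict complementarity nor a second order condition is required. With a safeguard in the refinement step, every marking rule makes the optimal values converge like $N^{-1}\log^3N$, where $N$ is the number of triangles. No shape-regular mesh attains a better order than $N^{-1}$ uniformly over bounded loads. On the adaptive meshes, every sequence of nodewise C-stationary controls is precompact and has C-stationary accumulation points. The analogous statement for a penalty scheme is proved for bounded measurable coefficients.

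*Mathematics Subject Classification:* 49K20, 49M25, 65K15, 65N50.

*Keywords:* Adaptive finite elements, optimal control of the obstacle problem, point-tracking, C-stationarity, convergence rates.

## 1. Introduction

This paper concerns the optimal control of an obstacle problem in the plane whose state is to match given values at finitely many points. The reduced objective is neither convex nor differentiable, and the adjoint equation has Dirac sources. We ask how accurately an adaptive finite element method determines the optimal value.

Stationarity conditions for such problems come from directional derivatives [16] or from regularization [20]. Adjoint equations with measures supported away from the contact set are treated in [17]. Point-tracking was analyzed by Brett, Elliott, Hintermüller and Löbhard [6]. Their Theorem 3.5 obtains limiting $\varepsilon$-almost C-stationary points from penalized stationary points with bounded controls. Their Theorem 4.2 represents the discretization error in the objective by weighted residuals. That identity contains the unknown solution and its multipliers. The indicator drawn from it is heuristic, and no convergence theorem is given for the adaptive loop.

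Related indicators for distributed tracking appear in [12, 14]. In [11], a residual estimator is reliable up to consistency errors, and convergence is proved if the discrete spaces become dense. The a priori control estimates of [15] use quadratic growth and an M-matrix condition; see [3] for a discontinuous Galerkin version. A sufficient test for global optimality is given in [1], and adaptivity for point-tracking with a linear state equation is studied in [2]. We know of no earlier convergence rate for an adaptive method in optimal control of the obstacle problem.

Our main result, Theorem 4.5, replaces the identity of [6] by a two-sided estimate that contains no unknown solution. Its setting is that of the indicator in [6]: the Laplacian on a possibly non-convex polygon, shape-regular linear elements and an undiscretized control. It applies to global minimizers, and to local ones under a comparison condition. Theorem 5.2 deduces that the exact and discrete optimal values satisfy
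$$|J^\star-J_h^\star|\le CN^{-1}\log^3N$$
for any marking rule, once the refinement step is safeguarded. Minimizers need not be unique, biactivity is allowed, and tracking points may lie on the free boundary. Both theorems also cover distributed tracking. Examples show that the loop of [6] can stall at a wrong value without the safeguard, and that the power of $N$ is optimal in the worst case over the data. We do not address the cost of finding discrete global minimizers.

For point-tracking we also treat points that are merely stationary. Theorem 3.2 removes the boundedness hypothesis from [6, Thm. 3.5], strengthens its stationarity conditions and corrects the space in which the adjoint states converge. Theorem 5.3 is the counterpart for the adaptive method.

Several tools are borrowed. The comparison of minimizers follows [15]. The residual bound in Section 4.2 is a version of [19] and uses the interpolant of [7]. The classical pointwise estimates of Baiocchi and Nitsche (see [18]) do not apply to our meshes, so we control the residual by a Campanato iteration, a technique used for linear finite element problems in [10]. The counting of refined elements follows [5, 9].

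Section 2 states the problem, and Section 3 treats stationarity. Section 4 contains the error bound. The adaptive scheme and the examples follow in Section 5.

*Notation.* We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $\|\cdot\|_M$ for the norm of $L^2(M\cap\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm. Further, $t_\pm=\max(\pm t,0)$ and $d_\Omega=\operatorname{diam}\Omega$. The letters $c,C$ denote positive generic constants.

## 2. Model problem and penalization

### 2.1 The control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $A=-\operatorname{div}((a_{ij})\nabla)$ have bounded, measurable, uniformly elliptic coefficients, and put $\mathfrak a(v,z)=\langle Av,z\rangle$. For $F\in L^2(\Omega)$, the solution $y=SF\in H_0^1(\Omega)$ of the obstacle problem satisfies
$$Ay=F+\xi,\qquad y\ge0,\qquad 0\le\xi\le|F|,\qquad \xi y=0,\tag{2.1}$$
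see [13, Ch. IV]. We fix $q>2$ such that $A:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is an isomorphism [6, Rem. 2.2], and write $q'=q/(q-1)$. By compact embedding, $S$ maps weakly convergent sequences in $L^2(\Omega)$ to uniformly convergent ones. The Green functions $G_w=(A^*)^{-1}\delta_w\ge0$ are bounded in $W_0^{1,q'}(\Omega)\subset L^2(\Omega)$, uniformly in $w$.

Let $\mu$ be a finite positive Borel measure on $\Omega$, $y_d\in L^2(\mu)$, $f\in L^2(\Omega)$ and $\nu>0$. We consider
$$\text{Minimize}\quad J(u)=\frac12\int_\Omega\big(S(f+u)-y_d\big)^2d\mu+\frac\nu2\|u\|^2\quad\text{over }u\in U_{ad}.\tag{2.2}$$
Here $U_{ad}$ is $L^2(\Omega)$ or $\{u: a\le u\le b\}$ with $a\le b$ in $L^2(\Omega)$. The minimum $J^\star$ is attained, by the direct method. Let $P$ be the pointwise projection onto $U_{ad}$, and $u_0=P(0)$.

*Point-tracking* means $\mu=\sum_{w\in I}\delta_w$ with a finite set $I\subset\Omega$. We then write $y_w=y_d(w)$.

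**LEMMA 2.1** Let $F,F'\in L^2(\Omega)$.

(i) For all $w\in\Omega$, $|SF-SF'|(w)\le(G_w,|F-F'|)$.

(ii) Let $v\in H_0^1(\Omega)$ solve $Av=F+\tilde\xi$ with $0\le\tilde\xi\in L^2(\Omega)$, and let $\tau\ge0$. If $v\ge-\tau$ in $\Omega$ and $v\le\tau$ on $\{\tilde\xi>0\}$, then $\|SF-v\|_\infty\le\tau$.

*Proof.* Let $y=SF$. In (ii), $z=(y-v-\tau)_+$ vanishes where $\xi>0$. Hence $\mathfrak a(z,z)=(\xi-\tilde\xi,z)\le0$, and $z=0$. The function $(v-y-\tau)_+$ vanishes where $\tilde\xi>0$ and is zero for the same reason. For (i), argue likewise with $(y-SF'-A^{-1}|F-F'|)_+$, and then exchange $F$ and $F'$. □

### 2.2 The penalized optimality system

Consider point-tracking. Let $m_\epsilon(t)=(t+\epsilon)^2/(4\epsilon)$ for $|t|<\epsilon$, and $m_\epsilon(t)=t_+$ otherwise. Take positive parameters with $\gamma_k\to\infty$, $\gamma_k\epsilon_k\to0$ and $r_k\to0$. The penalized stationarity system of [6, Prop. 3.2], for $y_k,p_k\in H_0^1(\Omega)$, is
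$$Ay_k=f+u_k+\xi_k,\qquad A^*p_k+d_kp_k=-g_k,\qquad u_k=P(p_k/\nu),\tag{2.3}$$
where
$$\xi_k=\gamma_km_{\epsilon_k}(-y_k),\qquad d_k=\gamma_km_{\epsilon_k}'(-y_k),\qquad g_k=\sum_{w\in I}\frac{\chi_{B_{r_k}(w)}}{|B_{r_k}(w)|}(y_k-y_w).$$
We assume, as we may, that these discs are disjoint and lie in $\Omega$.

We use [6, Thm. 2.8]: if $u_k\rightharpoonup u$ in $L^2(\Omega)$, then along a subsequence $y_k\to S(f+u)$ in $W_0^{1,q}(\Omega)$, and $\xi_k$ converges weakly in $L^2(\Omega)$ to the corresponding $\xi$.

## 3. Stationarity conditions

### 3.1 Limits of penalized stationary points

**DEFINITION 3.1** For point-tracking, let $y$ and $\xi$ solve (2.1) with $F=f+u$, and put $g=\sum_{w\in I}(y(w)-y_w)\delta_w$. The control $u$ is *C-stationary* if there is $p\in W_0^{1,q'}(\Omega)$, of class $H^1$ outside every neighborhood of $I$, such that
$$u=P(p/\nu),\qquad A^*p+g=0\ \text{ in the open set }\{y>0\},\qquad \xi p=0\ \text{ a.e.},\tag{3.1}$$
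$$\mathfrak a(\chi p,p)\le0\quad\text{for all }0\le\chi\in C^\infty(\mathbb R^2)\text{ vanishing near }I.\tag{3.2}$$

**THEOREM 3.2** Every sequence of solutions of (2.3) has a subsequence along which
$$u_k\to u\text{ in }L^2(\Omega),\qquad y_k\to y\text{ in }W_0^{1,q}(\Omega),\qquad p_k\rightharpoonup p\text{ in }W_0^{1,q'}(\Omega),$$
and $\lambda_k=-d_kp_k$ converges weakly* to a finite measure $\lambda$ supported in $\{y=0\}\subset\bar\Omega$. The limit $u$ is C-stationary, $A^*p=\lambda-g$, and
$$A^*p_+\le g_-,\qquad A^*p_-\le g_+,\qquad |p|\le\sum_{w\in I}|y(w)-y_w|\,G_w.\tag{3.3}$$

*Proof. Bounds.* We use Kato's argument. Test the adjoint equation with $\pm\phi\min(1,(p_k)_\pm/\delta)$, where $0\le\phi\in W^{1,q}(\Omega)$. Drop the non-negative term containing the derivative of the truncation and let $\delta\to0$. This gives
$$\mathfrak a(\phi,(p_k)_\pm)+(d_k(p_k)_\pm,\phi)\le((g_k)_\mp,\phi).\tag{3.4}$$
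Let $c_k^2$ be the sum over $w\in I$ of the means of $(y_k-y_w)^2$ on $B_{r_k}(w)$. The choice $\phi=1$ gives $\|\lambda_k\|_{L^1}\le\|g_k\|_{L^1}\le Cc_k$. Therefore $\|p_k\|_{W_0^{1,q'}}\le Cc_k$.

Since $0\le m_\epsilon(t)-tm_\epsilon'(t)\le\epsilon/4$, the function $e_k=\xi_k+d_ky_k$ takes values in $[0,\gamma_k\epsilon_k/4]$. Testing the state equation with $p_k$ and the adjoint equation with $y_k$ yields
$$(f+u_k+e_k,p_k)=-(g_k,y_k)\le-c_k^2+Cc_k.$$
Monotonicity of $P$ gives $(u_k-u_0,p_k)\ge0$. Hence
$$c_k^2\le Cc_k+\|f+u_0+e_k\|\,\|p_k\|\le Cc_k,\tag{3.5}$$
and $c_k$ is bounded.

*Convergence.* We extract weak limits of $p_k$ and $\lambda_k$. By compact embedding, $p_k\to p$ and $u_k\to P(p/\nu)$ in $L^2(\Omega)$. Section 2.2 gives the convergence of $y_k$ and $\xi_k$. Uniform convergence of $y_k$ implies $(g_k)_\pm\rightharpoonup^*g_\pm$, so the adjoint equation passes to the limit. The first two inequalities in (3.3) follow from (3.4). Testing them with $A^{-1}\phi$ for $0\le\phi\in L^2(\Omega)$ gives the third.

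*Complementarity.* On any compact subset of $\{y>0\}$ we eventually have $y_k>\epsilon_k$, and thus $\lambda_k=0$. Moreover,
$$(\xi,|p|)=\lim(\xi_k,|p_k|)\le\lim\big[(e_k,|p_k|)+\|\lambda_k\|_{L^1}\|(y_k)_-\|_\infty\big]=0.$$

*Sign condition.* Let $\chi$ be as in (3.2), so that $\chi g_k=0$ for large $k$. Testing with $\chi^2p_k$ gives $\|\chi\nabla p_k\|\le C\|p_k\nabla\chi\|$, which proves the $H^1$ regularity. Testing with $\chi p_k$ gives $\mathfrak a(\chi p_k,p_k)\le0$. In this expression the term quadratic in $\nabla p_k$ is weakly lower semicontinuous, and the other term converges. □

**REMARK 3.3** The conclusion includes every condition of [6, Def. 3.4]. The convergence of $p_k$ in $H_0^1(\Omega)$ stated in [6, (3.7d)] fails whenever $0<y(w)\ne y_w$ for some $w\in I$. In that case $A^*p$ is a non-zero multiple of $\delta_w$ near $w$.

### 3.2 A pointwise bound for the control

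**LEMMA 3.4** Let $u$ be a local minimizer of (2.2) or a limit from Theorem 3.2, with state $y$. Then
$$|u|\le|u_0|+K/\nu,\qquad K=\int_\Omega|y-y_d|(w)\,G_w\,d\mu(w).\tag{3.6}$$

*Proof.* For limits, this follows from (3.3) and $|P(v)|\le|u_0|+|v|$. For a local minimizer, let $u+d$ be the truncation of $u$ to $[-M,M]$, where $M=|u_0|+K/\nu$. It lies pointwise between $u_0$ and $u$, so it is admissible. Lemma 2.1(i) gives, as $t\downarrow0$,
$$0\le J(u+td)-J(u)\le t(K-\nu|u|,|d|)+O(t^2)\le-t\nu\|d\|^2+O(t^2).$$
Hence $d=0$. □

## 4. A reliable bound for the error in the objective

### 4.1 Finite element discretization

From now on $A=-\Delta$, and $\Omega$ is a Lipschitz polygon. Let $\mathcal T$ be a conforming triangulation. A triangle $T$ has diameter $h_T$ and barycenter $x_T$. Put
$$h_{\min}=\min_Th_T,\qquad \ell=1+\log(d_\Omega/h_{\min}).$$
In this section, constants depend only on $\Omega$, $\mu(\Omega)$ and a lower bound for the angles of $\mathcal T$.

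Let $V_h\subset H_0^1(\Omega)$ be the continuous piecewise affine functions, with basis $\varphi_z$ indexed by the interior nodes, and with nodal interpolant $i_h$. The discrete state $y_h=S_hF\in V_h$ is defined by
$$y_h\ge0,\qquad \xi_z:=\mathfrak a(y_h,\varphi_z)-(F,\varphi_z)\ge0,\qquad \xi_zy_h(z)=0.\tag{4.1}$$
Replacing $S$ by $S_h$ in (2.2) defines $J_h$ and its minimum $J_h^\star$ over $U_{ad}$.

A control $u_h$ with state $y_h=S_h(f+u_h)$ is *nodewise C-stationary* if $u_h=P(p_h/\nu)$ for some $p_h\in V_h$ such that, at all interior nodes,
$$\lambda_zy_h(z)=\xi_zp_h(z)=0,\qquad\lambda_zp_h(z)\le0,\qquad \lambda_z:=\mathfrak a(\varphi_z,p_h)+\int(y_h-y_d)\varphi_z\,d\mu.\tag{4.2}$$

**LEMMA 4.1** Let $u_h$ be a local minimizer of $J_h$ on $U_{ad}$ or be nodewise C-stationary. Put $c_h=\|y_h-y_d\|_{L^2(\mu)}$. Then $|u_h|\le|u_0|+C\ell c_h/\nu$. In the stationary case,
$$\|\nabla p_h\|\le C\ell^{1/2}c_h,\qquad\|p_h\|_\infty\le C\ell c_h.\tag{4.3}$$

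*Proof.* We have $\|v_h\|_\infty\le C\ell^{1/2}\|\nabla v_h\|$ on $V_h$. This follows from an inverse estimate on one triangle and $\|v\|_{L^s}\le C\sqrt s\|\nabla v\|$ with $s=2\ell$.

In the stationary case, $\|\nabla p_h\|^2\le Cc_h\|p_h\|_\infty$, and all claims follow.

For $d=S_hF-S_hF'$, (4.1) gives $\|\nabla d\|^2\le\|F-F'\|_{L^1}\|d\|_\infty$. Thus $\|d\|_\infty\le C\ell\|F-F'\|_{L^1}$. The proof of Lemma 3.4 therefore applies to discrete local minimizers, with the constant $C\ell$ in place of $G_w$. □

Of the complementarity conditions in (4.2), only $\sum_z\lambda_zp_h(z)\le0$ was used. So Lemma 4.1, and with it Theorem 4.5, also covers the discrete system [6, (4.2)] with undiscretized control.

### 4.2 The residual

For $y_h=S_hF$, with $[\nabla y_h]$ the jump across interior edges, put
$$\eta(F)=\max_{T\in\mathcal T}h_T\big(\|F\|_T+\|[\nabla y_h]\|_{L^\infty(\partial T\cap\Omega)}\big).$$
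We use the following bounds from [8, Thm. 1], valid for $x\in\Omega$ and $r>0$:
$$\|\nabla G_x\|_{L^1(\Omega\cap B_r(x))}\le Cr,\qquad\|D^2G_x\|_{L^1(\Omega\setminus B_r(x))}\le C\log(2+1/r).\tag{4.4}$$

**LEMMA 4.2** For all $F\in L^2(\Omega)$, $\|SF-S_hF\|_\infty\le C\ell\,\eta(F)$.

*Proof.* Write $\eta=\eta(F)$. Let $B_z$ be the largest disc about the interior node $z$ in $\operatorname{supp}\varphi_z$. Define
$$\Pi\phi=\sum_z\frac{\varphi_z}{|B_z|}\int_{B_z}\phi,\qquad\tilde\xi=\sum_z\xi_z\frac{\chi_{B_z}}{|B_z|},\qquad v=A^{-1}(F+\tilde\xi).$$
Then $(\tilde\xi,\phi)=\mathfrak a(y_h,\Pi\phi)-(F,\Pi\phi)$. With $\psi=G_x-\Pi G_x$ this gives
$$(v-y_h)(x)=(F,\psi)-\mathfrak a(y_h,\psi).$$
Integrate by parts, and use the scaled trace inequality and the embedding $W^{1,1}(T)\subset L^2(T)$. We obtain
$$|v-y_h|(x)\le C\eta\sum_Tb_T,\qquad b_T=h_T^{-2}\|\psi\|_{L^1(T)}+h_T^{-1}\|\nabla\psi\|_{L^1(T)}.$$
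Let $\omega_T$ be the union of the triangles touching $T$. Disc averages reproduce affine functions, and $G_x$ vanishes on $\partial\Omega$. The Poincaré–Friedrichs and Bramble–Hilbert inequalities thus yield
$$b_T\le C\min\big(h_T^{-1}\|\nabla G_x\|_{L^1(\omega_T)},\|D^2G_x\|_{L^1(\omega_T)}\big).$$
At most $C$ patches meet $B_{h_{\min}}(x)$. We use the first bound for these and the second for the others. By (4.4), $\|v-y_h\|_\infty\le C\ell\eta$.

Suppose that $\xi_z>0$, so that $y_h(z)=0$. Let $\mathbf g$ be the gradient of $y_h$ on a triangle $T\ni z$. The gradients on the other triangles at $z$ differ from $\mathbf g$ by at most $C\eta/h_T$. Since $y_h\ge0$ along the ray from $z$ in the direction $-\mathbf g$, we get $|\mathbf g|\le C\eta/h_T$. Hence $y_h\le C\eta$ on $B_z$. Lemma 2.1(ii) with $\tau=C\ell\eta$ completes the proof. □

### 4.3 Control of the residual by the data

Let $\rho(x)$ be the distance from $x$ to the corners of $\Omega$. For $x\in\bar\Omega$ and $r>0$ define
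$$Z(x,r)=r^2\Big(\sup_{s\ge r}s^{-1}\|F\|_{B_s(x)}+(r+\rho(x))^{-3/2}\|F\|\Big),$$
$$\zeta_T(F)=Z(x_T,h_T),\qquad\zeta(F)=\max_T\zeta_T(F).\tag{4.5}$$
The functional $\zeta$ is a norm and is monotone in $|F|$. Restricting $s$ to the radii $2^jh_T$ changes it by at most a factor of two. For $r\le r'$ and $|x-x'|\le r$,
$$(r'/r)^{1/2}Z(x,r)\le Z(x,r')\le(r'/r)^2Z(x,r),\qquad Z(x',r)\le4Z(x,r).\tag{4.6}$$
Indeed, both terms in the bracket are non-increasing in $r$, and they become non-decreasing when multiplied by $r^{3/2}$. The last inequality follows from $B_s(x')\subset B_{2s}(x)$ and $r+\rho(x)\le2(r+\rho(x'))$. We also note that
$$ch_T^2\|F\|\le\zeta_T(F)\le Ch_T^{1/2}\|F\|.\tag{4.7}$$

Fix a small $c_0=c_0(\Omega)\in(0,1)$ such that $\Omega_r=\Omega\cap B_r(x)$ has the following shape for $r\le R(x)$.

| Position of $x$ | $R(x)$ | $\Omega_r$ | $\mathcal L_x$ | $\sigma_x$ |
|---|---|---|---|---|
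| corner | $c_0$ | sector | $\{0\}$ | $1/2$ |
| open side | $c_0\rho(x)$ | half-disc | affine functions vanishing on that side | $2$ |
| interior | $\operatorname{dist}(x,\partial\Omega)$ | disc | all affine functions | $2$ |

For $y_h=S_hF$ and all $r>0$ put
$$E(x,r)=\min_{L\in\mathcal L_x}\|\nabla(y_h-L)\|_{B_r(x)},\qquad\kappa(x,r)=\min\Big(1,\max_{T\cap B_r(x)\ne\emptyset}\frac{h_T}r\Big).$$
The next lemma rests on the fact that the harmonic replacement of $y_h$ is non-negative, so that it provides admissible test functions.

**LEMMA 4.3** For $r\le R(x)$,
$$E(x,r/2)\le\big(2^{-\sigma_x}+C\kappa(x,r)^{1/40}\big)E(x,r)+Cr\|F\|_{B_r(x)}.$$

*Proof.* By scaling we take $r=1$. Write $E=E(x,1)$, $\kappa=\kappa(x,1)$ and $s=\kappa^{1/10}$. We may assume $s\le1/10$, since otherwise $E(x,1/2)\le E$ suffices. Let $L$ attain the minimum in $E$, and put $g=y_h-L$.

There are at least $1/(4s)$ disjoint annuli of width $2s^2$ between the radii $1-s$ and $1$. Hence there is $r_*\in[1-s,1]$ with
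$$\|\nabla g\|_\Sigma\le2s^{1/2}E,\qquad\Sigma=\Omega_{r_*}\setminus\Omega_{r_*-2s^2}.\tag{4.8}$$

*Harmonic replacement.* Let $v$ be harmonic in $\Omega_{r_*}$ with $\phi=v-y_h\in H_0^1(\Omega_{r_*})$, and extend $\phi$ by zero. Then $v\ge0$. By orthogonality, $\|\nabla\phi\|$ and $\|\nabla(v-L)\|_{\Omega_{r_*}}$ are at most $E$. In polar coordinates $(r_*\tau,\theta)$ about $x$,
$$v-L=\text{const}+\sum_{k\ge1}\alpha_k\tau^{k\beta}\sin(k\beta\theta+\theta_k).$$
Here $\beta=1$ for a disc or half-disc, and $\beta=\pi/\omega>1/2$ at a corner of angle $\omega$. For boundary points the constant and the phases vanish.

The gradients of the summands are orthogonal on each $\Omega_{r_*\tau}$, with squared norms proportional to $k\alpha_k^2\tau^{2k\beta}$. Unless $x$ is a corner, the first summand belongs to $\mathcal L_x$. Consequently,
$$\min_{L'\in\mathcal L_x}\|\nabla(v-L')\|_{\Omega_{1/2}}\le(2r_*)^{-\sigma_x}E\le(2^{-\sigma_x}+Cs)E.\tag{4.9}$$
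The Cauchy–Schwarz inequality gives
$$|D^2v|\le CE\Big(\sum_kk^3\tau^{2k\beta-4}\Big)^{1/2}\le CE\,\tau^{\beta-2}(1-\tau)^{-2}.$$
As $\beta>1/2$, it follows that $\|D^2v\|_{L^{4/3}(\Omega_{r_*-s^2})}\le Cs^{-4}E$.

*A discrete test function.* Choose a smooth $0\le\chi\le1$, equal to one on $B_{r_*-2s^2}(x)$ and supported in $B_{r_*-s^2}(x)$, with $|D^j\chi|\le Cs^{-2j}$ for $j=1,2$. Put $\psi=\chi\phi$. Then $i_h\psi\in V_h$ vanishes outside $\Omega_{r_*}$, because $\kappa\le s^2$. The nodal values of $y_h+i_h\psi$ are those of $(1-\chi)y_h+\chi v\ge0$. Since $L$ is harmonic, (4.1) implies
$$-\mathfrak a(g,i_h\psi)\le-(F,i_h\psi).\tag{4.10}$$
The function $y_h$ is affine on each triangle, so the elementwise Hessian of $\psi$ has $L^{4/3}$-norm at most $Cs^{-4}E$. We sum the interpolation estimates
$$\|\nabla(\psi-i_h\psi)\|_T\le Ch_T^{1/2}\|D^2\psi\|_{L^{4/3}(T)},$$
using the inclusion of $\ell^{4/3}$ in $\ell^2$. This gives
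$$\|\nabla(\psi-i_h\psi)\|\le C\kappa^{1/2}s^{-4}E=CsE.$$
Next, $\phi$ vanishes on the outer arc of $\Sigma$, so $\|\phi\|_\Sigma\le Cs^2\|\nabla\phi\|$. Hence $\|\nabla(\phi-\psi)\|\le C\|\nabla\phi\|$, and $\phi-\psi$ vanishes outside $\Sigma$.

*Comparison.* By (4.8), (4.10) and the Friedrichs inequality,
$$\begin{aligned}\|\nabla\phi\|^2=-\mathfrak a(g,\phi)&=-\mathfrak a(g,i_h\psi)-\mathfrak a(g,\psi-i_h\psi)-\mathfrak a(g,\phi-\psi)\\&\le C\|F\|_{\Omega_1}(\|\nabla\phi\|+sE)+Cs^{1/2}E^2.\end{aligned}$$
Thus $\|\nabla\phi\|\le C\|F\|_{\Omega_1}+Cs^{1/4}E$. Adding (4.9) proves the claim. □

**PROPOSITION 4.4** For all $F\in L^2(\Omega)$, $\eta(F)\le C\ell\,\zeta(F)$. In particular,
$$\|SF-S_hF\|_\infty\le C\ell^2\zeta(F).\tag{4.11}$$

*Proof.* Let $F\ne0$ and $\zeta=\zeta(F)$. By (4.6) there is a unique $H=H(x)>0$ with $Z(x,H)=\zeta$.

*Resolution above the scale $H$.* Let $T$ meet $B_r(x)$, and put $r'=\max(r,h_T)$. Then $|x-x_T|\le2r'$, so (4.6) gives
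$$Z(x,r)\le CZ(x_T,r')\le C(r'/h_T)^2\zeta.$$
This means $\kappa(x,r)^2\le C\zeta/Z(x,r)$. Using (4.6) and $\kappa(x,h_{\min})=1$, we find
$$\kappa(x,r)\le C(H/r)^{1/4}\quad\text{for }r\ge H,\qquad H\ge ch_{\min}.$$

*Iteration.* Put $R=R(x)$, $\sigma=\sigma_x$ and $r_j=2^{-j}R$, and suppose that $r_n\ge H$. Then $n\le C\ell$ and $\prod_{j<n}(1+C\kappa(x,r_j)^{1/40})\le C$. Lemma 4.3 yields
$$E(x,r_n)\le C(r_n/R)^\sigma E(x,R)+C\sum_{j<n}r_n^\sigma r_j^{1-\sigma}\|F\|_{B_{r_j}(x)}.$$
Each summand is at most $CZ(x,r_n)$, and so is $(r_n/R)^\sigma Z(x,R)$. For $\sigma=2$ this follows from the first term of $Z$ and from (4.6). At a corner it follows from $Z(x,r_n)\ge r_n^{1/2}\|F\|$. Hence
$$E(x,r_n)\le C\Big(\frac{E(x,R)}{Z(x,R)}+\ell\Big)Z(x,r_n).\tag{4.12}$$

*Passage through the three cases.* We claim that
$$E(x,r)\le C\ell\big(Z(x,r)+\zeta\big)\quad\text{for all }x\in\bar\Omega,\ r>0.\tag{4.13}$$
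We prove this for corners, then for points of open sides, and then for interior points.

First let $r\ge R$. At a corner, $E(x,r)\le\|\nabla y_h\|\le C\|F\|\le CZ(x,r)$. Otherwise let $x'$ be a nearest corner if $x$ lies on a side, and a nearest boundary point if $x$ is interior. With $r'=(1+1/c_0)r$ we have $B_r(x)\subset B_{r'}(x')$ and $\mathcal L_{x'}\subset\mathcal L_x$. So $E(x,r)\le E(x',r')$, and the claim follows from an earlier case and (4.6).

Now let $r<R$. If $H\ge R$, then $E(x,r)\le E(x,R)\le C\ell\zeta$. If $H<R$, then $E(x,R)\le C\ell Z(x,R)$. Take the largest $n$ with $r_n\ge\max(r,H)$. By (4.12) and (4.6),
$$E(x,r)\le E(x,r_n)\le C\ell Z(x,r_n)\le C\ell(Z(x,r)+\zeta).$$

*Conclusion.* The triangle $T$ and its neighbors lie in $B_{Ch_T}(x_T)$ and have areas comparable to $h_T^2$. Thus on $\partial T\cap\Omega$,
$$h_T|[\nabla y_h]|\le CE(x_T,Ch_T)\le C\ell\zeta.$$
Finally, $h_T\|F\|_T\le\zeta_T(F)$. Lemma 4.2 gives (4.11). □

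### 4.4 The error in the objective

Fix $\Phi\in L^2(\Omega)$ with $\Phi\ge1+|f|+|u_0|$. From now on $\zeta_T=\zeta_T(\Phi)$ and $\zeta=\zeta(\Phi)$. Put $j=(2J)^{1/2}$ and $j_h=(2J_h)^{1/2}$.

**THEOREM 4.5** Let $A=-\Delta$ on a Lipschitz polygon. Let $u^\star$ be a local minimizer of (2.2) or a limit from Theorem 3.2. Let $u_h^\star$ be a discrete local minimizer or be nodewise C-stationary. There is $C_*$, depending only on $\Omega$, $\mu(\Omega)$ and the minimal angle, such that the following holds with
$$\mathcal E(t)=C_*\ell^2(1+\ell t/\nu)\,\zeta.$$

(i) We have
$$|j(u^\star)-j_h(u^\star)|\le\mathcal E(j(u^\star)),\qquad|j(u_h^\star)-j_h(u_h^\star)|\le C\ell\,\eta(f+u_h^\star)\le\mathcal E(j_h(u_h^\star)).$$

(ii) Suppose that
$$J(u^\star)\le J(u_h^\star)\quad\text{and}\quad J_h(u_h^\star)\le J_h(u^\star),\tag{4.14}$$
as is the case for any pair of global minimizers. Then, with $t=j_h(u_h^\star)$,
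$$|J(u^\star)-J_h(u_h^\star)|\le t\,\mathcal E(t)+\tfrac12\mathcal E(t)^2.\tag{4.15}$$

*Proof.* The triangle inequality in $L^2(\mu)\times L^2(\Omega)$, Lemma 4.2 and Proposition 4.4 give, for every control $u$,
$$|j(u)-j_h(u)|\le C\ell\,\eta(f+u)\le C\ell^2\zeta(f+u).\tag{4.16}$$
Lemma 4.1 yields $\zeta(f+u_h^\star)\le(1+C\ell j_h(u_h^\star)/\nu)\zeta$.

For $u^\star$ we use $G_w(x)\le\frac1{2\pi}\log(d_\Omega/|x-w|)$. It implies $\|G_w\|\le C$ and $s^{-1}\|G_w\|_{B_s(x)}\le C\ell$ for $s\ge h_{\min}$. By Minkowski's inequality, the function $K$ in (3.6) satisfies
$$\zeta_T(K)\le C\ell\,j(u^\star)\,h_T^2(h_T+\rho(x_T))^{-3/2}\le C\ell\,j(u^\star)\,\zeta_T.$$
Hence $\zeta(f+u^\star)\le(1+C\ell j(u^\star)/\nu)\zeta$, and (i) follows.

For (ii), if $j(u^\star)\ge t$, then
$$j(u^\star)-t\le j(u_h^\star)-t\le\mathcal E(t).$$
If $j(u^\star)<t$, then
$$t-j(u^\star)\le j_h(u^\star)-j(u^\star)\le\mathcal E(j(u^\star))\le\mathcal E(t).$$
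Thus $|j(u^\star)-t|\le\mathcal E(t)$, which implies (4.15). □

## 5. Adaptive realization

### 5.1 The adaptive scheme and its rate

We use newest vertex bisection with conforming closure. The initial mesh $\mathcal T_0$ has $N_0\ge2$ triangles and a compatible labeling. We need the following facts [4], [21, Thms. 5.1 and 6.1].

- The meshes are uniformly shape-regular.
- Refining a triangle of generation $i$ creates only triangles of generation at most $i+1$.
- The number $N$ of triangles exceeds $N_0$ by at most a constant times the total number of triangles marked so far.

Constants may now depend on $\mathcal T_0$, $\Phi$ and the problem data. They do not depend on the level or on the marking rule.

**Algorithm 1.** Starting from $\mathcal T_0$, repeat the following steps.

1. Solve the discrete problem on the current mesh $\mathcal T$, which has $N$ triangles.
2. Choose $\mathcal M\subset\mathcal T$ by any rule, for instance that of [6]. Remove from $\mathcal M$ the triangles with $h_T<N^{-2}$, and refine the remaining ones.
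3. Repeat $1+\operatorname{card}\mathcal M$ times: refine one triangle of the current mesh for which $\zeta_T$ is largest.

Step 3 requires no solution of a differential equation.

**LEMMA 5.1** Whenever step 1 is reached,
$$\zeta\le CN^{-1},\qquad h:=\max_Th_T\le CN^{-1/2},\qquad\ell\le C\log N.$$

*Proof.* We count the descendants $T$ of $\mathcal T_0$ with $\zeta_T\ge\varepsilon$. Triangles of generation $i$ do not overlap, and $h_T^2$ and $|T|$ are comparable to $2^{-i}$. Put $t_i=2^{-i}/\varepsilon$. One of the two terms of $\zeta_T$ is at least $\varepsilon/2$.

If it is the first, the Hardy–Littlewood maximal function of $\Phi^2$ is at least $ct_i^{-2}$ on $T$. By the weak $L^1$ inequality, such triangles cover an area of at most $Ct_i^2$. If it is the second, then $\rho\le Ct_i^{2/3}$ on $T$, and the area covered is at most $Ct_i^{4/3}$. The area never exceeds $|\Omega|$. The total count is therefore at most
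$$C\sum_i2^i\min(1,t_i^{4/3})=\frac C\varepsilon\sum_i\min(t_i^{-1},t_i^{1/3})\le\frac C\varepsilon.$$

Let $n$ be the number of triangles selected so far in step 3. They are distinct. By (4.6), $\zeta_{T'}\le4\zeta_T$ for $T'\subset T$, so each of them has an indicator of at least $\zeta/4$. Hence $n\le C/\zeta$. At most $2n$ triangles have been marked in total, and $\zeta\le C$. Thus $N\le N_0+Cn\le C/\zeta$. The bound for $h$ follows from (4.7).

On every intermediate mesh the largest triangle has area at least $|\Omega|/N$. By (4.7), a triangle selected in step 3 therefore satisfies $Ch_T^{1/2}\ge\zeta_T\ge c/N$. So all marked triangles have $h_T\ge cN^{-2}$. The generation property gives $h_{\min}\ge cN^{-2}$. □

**THEOREM 5.2** Let $A=-\Delta$ on a Lipschitz polygon, and consider the meshes of Algorithm 1.

(i) For every discrete global minimizer $u_h$,
$$|J^\star-J_h^\star|+\big(J(u_h)-J^\star\big)\le CN^{-1}\log^3N.$$

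(ii) Let $u^\star$ be a strict local minimizer of (2.2). For large $N$ there are discrete local minimizers $u_h$ with $u_h\to u^\star$ in $L^2(\Omega)$ and
$$|J(u^\star)-J_h(u_h)|+|J(u_h)-J(u^\star)|\le CN^{-1}\log^3N.$$
If $J(u)\ge J(u^\star)+c\|u-u^\star\|^2$ for admissible $u$ near $u^\star$, then also $\|u_h-u^\star\|\le CN^{-1/2}\log^{3/2}N$. Here the constants may depend on $u^\star$.

*Proof.* For a pair as in Theorem 4.5 that satisfies (4.14), part (i) of that theorem and Lemma 5.1 give $j_h(u_h)\le j_h(u^\star)\le C$. Both parts of the theorem then yield the stated bounds for the values. This proves (i).

For (ii), let $U$ be the intersection of $U_{ad}$ with a closed ball about $u^\star$, chosen so that $u^\star$ is the only minimizer of $J$ on $U$. Let $u_h$ minimize $J_h$ on $U$. By (4.16) and (4.7),
$$\sup_U|j-j_h|\le C\ell^2h^{1/2}\to0.$$
So $(u_h)$ is a minimizing sequence for $J$ on $U$, and $u_h\rightharpoonup u^\star$. The tracking term converges, hence so do the norms $\|u_h\|$, and the convergence is strong. For large $N$, $u_h$ lies in the open ball and is a discrete local minimizer. It satisfies (4.14) by construction. The last assertion follows from the growth condition. □

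### 5.2 Convergence of discrete stationary points

A local solver need not return minimizers. For stationary points, the difficulty is that (4.3) deteriorates under refinement, while (3.4) has no direct discrete analogue on general meshes. The classical substitution of a positive superharmonic factor removes the logarithm.

**THEOREM 5.3** Consider point-tracking with $A=-\Delta$ on a Lipschitz polygon. On each mesh of Algorithm 1, let $u_h$ be any nodewise C-stationary control. Then $(u_h)$ is precompact in $L^2(\Omega)$, every accumulation point is C-stationary in the sense of Definition 3.1, and
$$|J(u_h)-J_h(u_h)|\le CN^{-1}\log^3N.$$

*Proof. A localized sign condition.* For smooth $\chi$, elementwise interpolation gives
$$\|\nabla(\chi p_h-i_h(\chi p_h))\|+\|\chi p_h-i_h(\chi p_h)\|_\infty\le Ch\|\chi\|_{C^2(\bar\Omega)}\|\nabla p_h\|.\tag{5.1}$$
If $\chi\ge0$, then $\sum_z\lambda_z\chi(z)p_h(z)\le0$. With (4.3) and (5.1) this becomes
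$$\mathfrak a(\chi p_h,p_h)+\sum_{w\in I}(y_h(w)-y_w)\chi(w)p_h(w)\le Ch\ell\|\chi\|_{C^2(\bar\Omega)}c_h^2.\tag{5.2}$$

*Uniform bounds.* Define
$$W(x)=1+\sum_{w\in I}\log\frac{d_\Omega^2+1}{|x-w|^2+N^{-1/4}}.$$
On $\bar\Omega$ we have $W\ge1$, $\Delta W\le0$ and $\|1/W\|_{C^2}\le CN^{1/4}$. Moreover, $W\ge\frac14\log N$ on $I$. For $v=p_h/W\in H_0^1(\Omega)$, integration by parts gives
$$\mathfrak a(v,p_h)=\int_\Omega W|\nabla v|^2-\frac12\int_\Omega v^2\Delta W\ge\|\nabla v\|^2.$$
Insert $\chi=1/W$ into (5.2). By (4.3) and Lemma 5.1,
$$\|\nabla v\|^2\le C\Big(\frac\ell{\log N}+h\ell N^{1/4}\Big)c_h^2\le Cc_h^2.$$
Uniformly in $N$, the function $W$ is bounded in $W^{1,s}(\Omega)$ for each $s<2$, and in $C^1$ away from $I$. Thus $p_h=Wv$ has norm at most $Cc_h$ in $W_0^{1,q'}(\Omega)$, and also in $H^1$ outside any fixed neighborhood of $I$.

By (4.1) and (4.2),
$$(f+u_h,p_h)=\mathfrak a(y_h,p_h)=-\sum_{w\in I}(y_h(w)-y_w)y_h(w)\le-c_h^2+Cc_h.$$
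As in (3.5), it follows that $c_h\le C$. So $(p_h)$ and $(u_h)$ are precompact in $L^2(\Omega)$, and $j_h(u_h)\le C$. Theorem 4.5(i) and Lemma 5.1 give the rate.

*Passage to the limit.* Along a subsequence let $u_h\to u$ and $p_h\rightharpoonup p$, so that $u=P(p/\nu)$. By (4.11), (4.7) and Lemma 5.1, $y_h\to y=S(f+u)$ uniformly. Since $\|\nabla y_h\|^2=(f+u_h,y_h)\to\|\nabla y\|^2$, the convergence also holds in $H_0^1(\Omega)$.

Let $\phi\in C_c^\infty(\{y>0\})$. For large $N$, $\lambda_z=0$ at all nodes in its support. As $i_h\phi\to\phi$ in $W^{1,\infty}(\Omega)$, we obtain the adjoint equation in (3.1).

Let $\chi$ be as in (3.2). Then $i_h(\chi p_h)\rightharpoonup\chi p$ in $H_0^1(\Omega)$ by (5.1), and
$$\mathfrak a(y_h,i_h(\chi p_h))-(f+u_h,i_h(\chi p_h))=\sum_z\xi_z\chi(z)p_h(z)=0.$$
In the limit, $(\xi,\chi p)=0$ for all such $\chi$, so $\xi p=0$ a.e. Finally, (3.2) follows from (5.2) by weak lower semicontinuity. □

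### 5.3 Examples

**EXAMPLE 5.4** (The indicator of [6] can vanish at a wrong value) Fix a mesh with an interior node, and let $m=\min_z\|\varphi_z\|_{L^1}/\|\varphi_z\|$. Take
$$f=-1,\qquad U_{ad}=L^2(\Omega),\qquad I=\{w\},\qquad\nu=\frac{y_w}{8\pi}.$$
Here $0<y_w\le m^2/(8\pi)$ is so small that $B_r(w)\subset\Omega$ for $r^2=2y_w$.

If $\|u\|\le m$, then $(u-1,\varphi_z)\le0$ for all $z$, and the discrete state vanishes. Otherwise $J_h(u)>\nu m^2/2\ge y_w^2/2$. Hence $u_h=0$ is the unique discrete global minimizer, with $y_h=p_h=0$ and $J_h^\star=y_w^2/2$. All weights in the indicator of [6, Sect. 4.4] vanish, and the bulk criterion marks nothing.

Now let $\Gamma(x)=\frac1{2\pi}(\log(r/|x-w|))_+$ and $u=4\pi\Gamma$. We have $\int\Gamma=r^2/4$ and $\|\Gamma\|^2=r^2/(8\pi)$. The maximum principle on $B_r(w)$ gives
$$S(f+u)(w)\ge(\Gamma,u-1)=y_w/2,\qquad\text{while}\qquad\|u\|^2=4\pi y_w.$$
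By continuity, a multiple $tu$ with $0<t\le1$ has the state value $y_w/2$ at $w$. Therefore
$$J^\star\le\tfrac18y_w^2+\tfrac14y_w^2=\tfrac34J_h^\star.$$
This does not contradict the identity in [6], because $u=0$ is also stationary for (2.2). It shows that an estimator which vanishes at exact stationary points cannot bound the error in the optimal value.

**EXAMPLE 5.5** (The power of $N$ is optimal in the worst case) Let $I=\{w\}$, $y_w=0$, $a=0$ and $b=1$. We show that for every shape-regular mesh with $N$ triangles there is a load $1\le f\le3$ with $|J^\star-J_h^\star|\ge c/N$. The constant depends only on $\Omega$, $w$ and the minimal angle.

For $f\ge0$ the optimal control is zero, and $J^\star=\frac12(f,G_w)^2$. The logarithmic singularity of $G_w$ allows us to fix a disc $B\subset\Omega\setminus\{w\}$ on which $\partial_1^2G_w\ge1$. For each triangle $T$ meeting the concentric disc of half the radius, $T\cap B$ contains a disc $B_{s_T}(z_T)$ with $s_T\ge ch_T$. Fix $0\le\psi\in C_c^\infty(B_1(0))$ with $\psi\ne0$ and $|\partial_1^2\psi|\le1$. Summing over these triangles, put
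$$\phi(x)=\sum_T(\partial_1^2\psi)\big((x-z_T)/s_T\big).$$
Then $|\phi|\le1$, and $\phi$ is orthogonal to $V_h$. Two integrations by parts and the Cauchy–Schwarz inequality give
$$(\phi,G_w)\ge c\sum_Ts_T^4\ge c\sum_T|T|^2\ge c/N.$$
The loads $f=2\pm\phi$ define the same discrete problem. Their exact optimal values differ by $2(2,G_w)(\phi,G_w)\ge c/N$, so one of them has the asserted error.

We do not know whether the logarithmic factor in Theorem 5.2 can be removed.

## References

1. AHMAD ALI, A., DECKELNICK, K., & HINZE, M., Global minima for optimal control of the obstacle problem, arXiv:1810.08556.
2. ALLENDES, A., OTÁROLA, E., RANKIN, R., & SALGADO, A. J., Adaptive finite element methods for an optimal control problem involving Dirac measures, arXiv:1605.04027.
3. ANTIL, H., KHANDELWAL, R., & RAKHIMOV, U., A discontinuous Galerkin method for optimal control of the obstacle problem, arXiv:2312.12582.
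4. BINEV, P., DAHMEN, W., & DEVORE, R., Adaptive finite element methods with convergence rates, *Numer. Math.* **97** (2004), 219–268.
5. BINEV, P., DAHMEN, W., DEVORE, R., & PETRUSHEV, P., Approximation classes for adaptive methods, *Serdica Math. J.* **28** (2002), 391–416.
6. BRETT, C., ELLIOTT, C. M., HINTERMÜLLER, M., & LÖBHARD, C., Mesh adaptivity in optimal control of elliptic variational inequalities with point-tracking of the state, *Interfaces Free Bound.* **17** (2015), 21–53.
7. CHEN, Z., & NOCHETTO, R. H., Residual type a posteriori error estimates for elliptic obstacle problems, *Numer. Math.* **84** (2000), 527–548.
8. DEMLOW, A., & KOPTEVA, N., Maximum-norm a posteriori error estimates for singularly perturbed elliptic reaction-diffusion problems, *Numer. Math.* **133** (2016), 707–742.
9. DEVORE, R., Nonlinear approximation, *Acta Numer.* **7** (1998), 51–150.
10. DOLZMANN, G., Optimal convergence for the finite element method in Campanato spaces, *Math. Comp.* **68** (1999), 1397–1427.
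11. GAEVSKAYA, A., HINTERMÜLLER, M., HOPPE, R. H. W., & LÖBHARD, C., Adaptive finite elements for optimally controlled elliptic variational inequalities of obstacle type, *Optimization with PDE Constraints*, Springer, 2014, 95–150.
12. HINTERMÜLLER, M., HOPPE, R. H. W., & LÖBHARD, C., Dual-weighted goal-oriented adaptive finite elements for optimal control of elliptic variational inequalities, *ESAIM Control Optim. Calc. Var.* **20** (2014), 524–546.
13. KINDERLEHRER, D., & STAMPACCHIA, G., *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.
14. MEYER, C., RADEMACHER, A., & WOLLNER, W., Adaptive optimal control of the obstacle problem, *SIAM J. Sci. Comput.* **37** (2015), A918–A945.
15. MEYER, C., & THOMA, O., A priori finite element error analysis for optimal control of the obstacle problem, *SIAM J. Numer. Anal.* **51** (2013), 605–628.
16. MIGNOT, F., Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* **22** (1976), 130–185.
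17. NEITZEL, I., & WACHSMUTH, G., First-order conditions for the optimal control of the obstacle problem with state constraints, arXiv:2012.15324.
18. NOCHETTO, R. H., OTÁROLA, E., & SALGADO, A. J., Convergence rates for the classical, thin and fractional elliptic obstacle problems, arXiv:1410.2184.
19. NOCHETTO, R. H., SIEBERT, K. G., & VEESER, A., Pointwise a posteriori error control for elliptic obstacle problems, *Numer. Math.* **95** (2003), 163–195.
20. SCHIELA, A., & WACHSMUTH, D., Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, *ESAIM Math. Model. Numer. Anal.* **47** (2013), 771–787.
21. STEVENSON, R., The completion of locally refined simplicial partitions created by bisection, *Math. Comp.* **77** (2008), 227–241.
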